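# The Price of Linearity in High-Confidence Estimation with Randomly Collected Data

Claude

*Autonomous unpublished manuscript*

**Abstract**

Reweighting is the standard way to estimate a mean from a sample that was not drawn uniformly. We consider how much accuracy it gives up when the sampling process is known but arbitrary and the data values are worst-case. For bounded values and failure probability of order $\delta$, we show that the best weighted sum is within a factor $O(1/\sqrt{\delta\log(1/\delta)})$ of the best estimator of any kind. Moreover, we construct a sampling process on which every weighted sum loses this factor against a simple median-based estimator. We then measure error by its $r$-th moment and show that, for $r>2$ and samples of size $m$, the largest loss is $\Theta(m^{1/2-1/r})$. Finally, we extend the moment results to values in an $\ell_p$ ball.

## 1 INTRODUCTION

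Estimating the mean of a population from an incomplete sample is a basic step in survey analysis, causal inference and learning from biased data. The usual estimators, such as inverse probability weighting (Horvitz and Thompson, 1952), are *semilinear*. They return a weighted sum of the observed values, with weights that may depend on which units were observed but not on their values.

Chen, Valiant and Valiant (2020) studied these estimators for an arbitrary known sampling process and worst-case bounded values. They gave an efficient algorithm whose mean squared error is within $\pi/2$ of that of the best semilinear estimator. Brown-Cohen (2021) gave faster algorithms and treated $\ell_2$-bounded values. Chen, Valiant and Valiant asked how large the gap between semilinear and unrestricted estimators can be. For mean squared error they found a gap of $1.004$ and conjectured that it is always a small constant.

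Learning needs more than a bound on mean squared error. To compare many hypotheses, or to certify an error rate, each estimate must be accurate with high probability. In this paper we determine the gap under such criteria.

Linear estimators have been studied extensively in other models. For a linear functional over a convex set, affine estimators are within a constant of optimal at every high confidence level in Gaussian noise (Donoho, 1994). The same is true for Poisson and i.i.d. discrete observations (Juditsky and Nemirovski, 2009). They can be far from optimal when a whole vector is estimated (Donoho and Johnstone, 1994) or when the data are heavy-tailed (Catoni, 2012). For finite populations, minimax results are available for simple random sampling (Hodges and Lehmann, 1982), unbiased estimation (Aronow and Lopatto, 2026), randomised experiments (Hull, 2026; Sudijono et al., 2026) and network experiments (Kandiros et al., 2026). We know of no result that compares semilinear and unrestricted estimators for general designs at high confidence.

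We make the following contributions.

- We show that the largest gap at failure probability of order $\delta$ is $\Theta(1/\sqrt{\delta\log(1/\delta)})$. This is the ratio between Chebyshev's bound and a Gaussian tail bound. It is attained with bounded values and the ordinary population mean as target.
- We show that the largest gap in $L_r$ error with samples of size $m$ is $\Theta(m^{1/2-1/r})$ for every $r>2$.

We also give the order of the gap for $\ell_p$-bounded values, except when $r=p>2$ or $r\le p<2$. For $r\le2\le p$, which includes the conjecture above, a bounded gap is a short consequence of our first lemma. We do not optimise that constant, as our interest is in the regimes where no constant exists.

## 2 RANDOMLY COLLECTED DATA & SEMILINEAR ESTIMATION

### 2.1 Motivation

Suppose that each of $n$ bounded values is observed independently, with a known probability of at least $m/n$. By Bernstein's inequality, inverse probability weighting has error $O(\sqrt{\log(1/\delta)/m})$ with probability $1-\delta$, whenever $\log(1/\delta)\le m$. High confidence therefore needs no special treatment.

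Units are often observed in a dependent way, for example when they are recruited through a social network. The estimator is then no longer a sum of independent terms. We would like to know whether some other choice of weights is still close to optimal.

### 2.2 Data Collection Framework

A *population* is a vector $x\in\mathbb R^n$. A *design* is the known law of a random element $\omega$ of a finite set. The outcome $\omega$ specifies a sample $A\subseteq[n]$ and a non-empty target $B\subseteq[n]$, and its law does not depend on $x$. We aim to estimate $\langle b,x\rangle$, where $b=\mathbf 1_B/|B|$. Our upper bounds hold for any vector $b$ determined by $\omega$.

An *estimator* $T$ is a function of $\omega$, the observed values $x_A$ and independent auxiliary randomness. It is *semilinear* if $T=\langle a,x\rangle$, where $a$ is supported on $A$ and depends only on $\omega$ and the auxiliary randomness. Revealing $\omega$ is no more informative than revealing $(A,B)$, since an estimator can redraw $\omega$ given $(A,B)$. This is therefore the model of Chen, Valiant and Valiant (2020), with randomisation allowed.

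We measure accuracy at confidence $1-\delta$ by
$$Q(T,\delta):=\inf\Big\{\varepsilon>0:\ \sup_{x\in[-1,1]^n}\mathbb P\big(|T-\langle b,x\rangle|>\varepsilon\big)\le\delta\Big\}.$$
For $p\in[1,\infty]$ and $r\in[1,\infty)$ we also use the risk
$$R_{p,r}(T):=\sup_{\|x\|_p\le1}\big(\mathbb E|T-\langle b,x\rangle|^r\big)^{1/r},\qquad \|x\|_p:=\Big(\frac1n\sum_i|x_i|^p\Big)^{1/p}.$$
We write $Q^*(\delta)$ and $R^*_{p,r}$ for the infima over all estimators, and $Q^{\rm lin}(\delta)$ and $R^{\rm lin}_{p,r}$ for the infima over semilinear ones. Finally, $\Gamma_{p,r}(m)$ is the least number such that
$$R^{\rm lin}_{p,r}\le\Gamma_{p,r}(m)\,R^*_{p,r}$$
for every $n$ and every design with $|A|\le m$.

### 2.3 Notations

We write $\mathbb R^A$ for the vectors supported on $A$, and $[t]_H$ for $t$ clipped to $[-H,H]$. For a positive semi-definite matrix $V$, let ${\rm sd}(V):=(\sqrt{V_{ii}})_{i\in[n]}$ and
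$$\sigma_\omega(V)^2:=\min_{a\in\mathbb R^A}(b-a)^\top V(b-a).$$
Let $a_\omega(V)$ be a minimiser. If $V$ is the Gram matrix of $u_1,\dots,u_n$, then $\sigma_\omega(V)$ is the distance from $\sum_ib_iu_i$ to the span of $\{u_i:i\in A\}$. Throughout, $\kappa:=10^{-6}$.

## 3 THE PRICE OF LINEARITY

The quantity $\sigma_\omega(V)$ is the error of the best weights under a prior with second moment matrix $V$. It appears in the semi-definite programme of Chen, Valiant and Valiant (2020). Our first result shows that it also limits nonlinear estimators.

**Lemma 1.** *For every positive semi-definite $V$ there is a random population $X$, with $|X_i|=\sqrt{V_{ii}}$ for all $i$, such that the following holds. For every fixed set $A$, vector $b\in\mathbb R^n$ and estimator $T$ based on $X_A$,*
$$\mathbb P\big(|T-\langle b,X\rangle|\ge\sigma_\omega(V)/6\big)\ge\kappa .$$

The proof, in Appendix A.1, combines Gaussian sign rounding (Nesterov, 1998) with a fixed point argument. As the law of $X$ does not depend on $\omega$, we can average over the design. Rescaling $V$ for the second part, we obtain the following.

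**Corollary 2.**

*(a) If $\varepsilon>Q^*(\delta)$ and $V_{ii}\le1$ for all $i$, then $\mathbb P(\sigma_\omega(V)>6\varepsilon)\le\delta/\kappa$.*

*(b) For all $p$, $r$ and $V$, we have $(\mathbb E\,\sigma_\omega(V)^r)^{1/r}\le(6/\kappa)\,\|{\rm sd}(V)\|_p\,R^*_{p,r}$.*

### 3.1 Estimation at High Confidence

**Theorem 3.** *There is a universal constant $C_0>1$ such that, for every design and every $\delta\in(0,1/C_0)$,*
$$Q^{\rm lin}(C_0\delta)\le\frac{24}{\sqrt{\delta\log(1/\delta)}}\;Q^*(\delta).$$

The proof is in Appendix A.2. Corollary 2 and Chebyshev's inequality alone would give a factor of order $1/\sqrt\delta$. To gain the logarithm, we need a prior under which the error of every estimator has a Gaussian tail. Bounded priors do not have this property in general. We show that one does whenever semilinear estimators are forced to make rare large errors.

The factor in Theorem 3 cannot be improved.

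**Theorem 4.** *For every $K\ge1$ there is a constant $C_K$ such that the following holds for all sufficiently small $\delta$. There is a design with $B=[n]$ and $|A|=O(\delta^{-1}\log^2(1/\delta))$ for which*
$$Q^{\rm lin}(K\delta)\ge\frac1{48}\qquad\text{and}\qquad Q^*(\delta)\le C_K\sqrt{\delta\log(1/\delta)}.$$

We describe this design in Section 4.

**Remark 1.** Some slack in the failure probability is necessary in Theorem 3. Fix $\delta$, take the design of Theorem 4 with $K=2$ at a level $\delta'<\delta$, and add a new unit $0$. With probability $\theta$, replace the draw by $(A,B)=(\emptyset,\{0\})$, where $\theta+(1-\theta)\delta'=\delta$. Setting $x_0=1$ shows that $Q^{\rm lin}(\delta)\ge1/48$, while $Q^*(\delta)\to0$ as $\delta'\to0$.

### 3.2 Extension to Higher Moments and Unbounded Values

To control higher moments, we obtain weights by ridge regression on roughly $m$ simulated populations. Their error on a fresh population is then controlled by a leave-one-out identity, as in the analysis of ridge regression by Mourtada and Rosasco (2022).

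**Lemma 5.** *Fix $\omega$ with $|A|\le m$, and let $r\ge2$ and $D_1,\dots,D_n>0$. Let $\nu$ be a finite measure on $\{z:|z_i|\le D_i\text{ for all }i\}$, let $\Pi$ be a Poisson process with intensity $m\nu$, and put*
$$V:={\rm diag}(D_i^2)+\frac1m\sum_{z\in\Pi}zz^\top.$$
*Then*
$$\int\mathbb E\,|\langle b-a_\omega(V),z\rangle|^r\,\nu(dz)\le2^r m^{r/2-1}\,\mathbb E\,\sigma_\omega(V)^r .$$

*Proof.* Fix $z$, and let $a=a_\omega(V)$ and $a'=a_\omega(V+zz^\top/m)$. Subtracting the two sets of normal equations gives $V_{AA}(a'-a)_A=z_A\langle b-a',z\rangle/m$. Hence
$$\langle b-a,z\rangle=\Big(1+\frac{z_A^\top V_{AA}^{-1}z_A}{m}\Big)\langle b-a',z\rangle .$$
The factor in brackets lies in $[1,2]$, since $z_A^\top V_{AA}^{-1}z_A\le\sum_{i\in A}z_i^2/D_i^2\le m$.

The Mecke equation (Last and Penrose, 2017, Theorem 4.1) states that $\mathbb E\sum_{z\in\Pi}f(z,\Pi)=m\int\mathbb Ef(z,\Pi+\delta_z)\,\nu(dz)$ for $f\ge0$, where $\Pi+\delta_z$ is $\Pi$ with the point $z$ added. The left side of the lemma is therefore at most
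$$\frac{2^r}{m}\,\mathbb E\sum_{z\in\Pi}|\langle b-a,z\rangle|^r\le\frac{2^r}m\,\mathbb E\Big(\sum_{z\in\Pi}\langle b-a,z\rangle^2\Big)^{r/2}\le\frac{2^r}m\,\mathbb E\big(m\,\sigma_\omega(V)^2\big)^{r/2}.\qquad\square$$

**Theorem 6.** *For all $m\ge1$, up to constant factors depending only on $p$ and $r$,*
$$\Gamma_{p,r}(m)\asymp\begin{cases}1&\text{if } r\le2\le p,\\[2pt] m^{1/2-1/r}&\text{if } 2<r<p\le\infty,\\[2pt] m^{\min\{1/2,\;1-1/p\}}&\text{if } p<r.\end{cases}$$
*The upper bound in the last line holds for all $p$ and $r$. The lower bound in the middle line also holds when $r=p>2$.*

The proof is in Appendix A.6. The middle line is the main case, and $p=\infty$ gives the result for bounded values. The lower bound in the last line is the familiar benefit of truncating heavy-tailed data (see Bubeck et al., 2013).

## 4 A DESIGN ON WHICH WEIGHTING FAILS

### 4.1 Set-Up

Let $k\le d$ be positive integers, with $k$ a multiple of $4$. The units are the points of $\{-1,1\}^d$, so a population is a function $x(u)$ on the cube. The target is its mean $\bar x$.

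The design $\mathcal D(d,k,m)$ draws a uniform $k$-subset $J\subseteq[d]$ and independent uniform signs $v\in\{-1,1\}^d$. It then samples $u^1,\dots,u^m$ independently and uniformly from
$$\Big\{u:\ \sum_{j\in J}v_ju_j=k/2\Big\}.\tag{1}$$
We write $s^t:=(v_ju^t_j)_{j\in J}$. This vector is uniform on the set $\mathcal S\subset\{-1,1\}^J$ of vectors with exactly $k/4$ negative entries.

As in dictatorship tests (Khot et al., 2007), the difficult populations are built from the coordinate functions. Every sampled unit satisfies the linear relation (1), so no weighting can balance all the coordinates in $J$.

**Lemma 7.** *Let $d\ge64k^3$. For every semilinear estimator under $\mathcal D(d,k,m)$ there is a $\{-1,1\}$-valued population with*
$$\mathbb P\big(|T-\bar x|\ge1/48\big)\ge\frac{\kappa k}{8d}.$$

### 4.2 Nonlinear Estimators

A fixed population can correlate strongly with only a few coordinates, and $J$ rarely contains many of them. The remaining coordinates in $J$ can then be used to measure the bias of the sample.

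> **Algorithm 1: Median-Corrected Mean**
>
> 1. Compute $\hat M=\frac1m\sum_tx(u^t)$.
> 2. With $\lambda=\frac{3k}{4(k-1)}$, compute $\hat\gamma_j=\frac1{\lambda m}\sum_tx(u^t)\,(s^t_j-\tfrac12)$ for each $j\in J$.
> 3. Return $T=\hat M+\frac k2\,{\rm median}_{j\in J}\,\hat\gamma_j$.

**Proposition 8.** *Suppose $2^{-k}\le\delta/3$. For every population with values in $[-1,1]$, with probability at least $1-\delta$, Algorithm 1 satisfies*
$$|T-\bar x|\le\frac{8k}{\sqrt d}+\frac{3k}{d}\sqrt{\frac{3k}\delta}+k\sqrt{\frac{8\log(6(k+1)/\delta)}m}.$$

*Proof of Theorem 4.* Take $k=4\lceil\frac14\log_2(3/\delta)\rceil$, $d=\lfloor\kappa k/(16K\delta)\rfloor$ and $m=\lceil k^2/\delta\rceil$. For small $\delta$ we have $d\ge64k^3$ and $k/d\le32K\delta/\kappa$. The probability in Lemma 7 is at least $2K\delta$, so $Q^{\rm lin}(K\delta)\ge1/48$. Each term in Proposition 8 is $O_K(\sqrt{\delta\log(1/\delta)})$. $\square$

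Higher moments are sensitive to rarer events, so for them we must also correct for interactions between coordinates. Given $r>2$, put $q=\lfloor r/2\rfloor+1$ and $k=8q$.

> **Algorithm 2: Sparse Extrapolation**
>
> 1. For each $s\in\mathcal S$, compute $\hat F(s)=\frac{|\mathcal S|}m\sum_tx(u^t)\,\mathbf 1\{s^t=s\}$.
> 2. Among functions on $\{-1,1\}^J$ that depend on at most $q$ coordinates, find $\hat g$ minimising $\max_{s\in\mathcal S}|\hat g(s)-\hat F(s)|$.
> 3. Return the mean of $\hat g$ over $\{-1,1\}^J$.

**Proposition 9.** *For $p\ge r>2$, Algorithm 2 has $R_{p,r}(T)\le C_r(m^{-1/2}+d^{-1/2})$, where $C_r$ depends only on $r$.*

Lemma 7 and the two propositions are proved in Appendices A.3–A.5.

**Remark 2.** Reweighting can fail to give uniform convergence even over a small finite class. Take $d=m$, and consider the $m+1$ populations given by the constant $1$ and the coordinate functions. By (1), on every draw and for every choice of weights, one of their means is misestimated by at least $1/3$. By Proposition 9, Algorithm 2 estimates the means of any $m+1$ bounded populations with expected maximum error $O_r(m^{1/r-1/2})$.

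**Remark 3.** The population need not be exponentially large. We can replace the cube by a $2k$-wise uniform multiset of size $O_k(d^k)$ (Alon et al., 1986). The proofs use only Fourier coefficients of degree at most $k$, so they hold with Bessel's inequality in place of Parseval's identity.

## 5 DISCUSSION & CONCLUSIONS

We have determined, up to constant factors, how much can be lost by estimating a bounded mean with a weighted sum under a known sampling process. The loss is $1/\sqrt{\delta\log(1/\delta)}$ at high confidence and $m^{1/2-1/r}$ in $L_r$ for $r>2$. The first of these is also the loss of the empirical mean for i.i.d. data with only a finite variance (Catoni, 2012). Dependence in the sampling process can therefore do as much damage as heavy tails in the data, however the weights are chosen.

Two ranges remain open for unbounded values. When $r=p>2$, we only place the gap between $m^{1/2-1/r}$ and $m^{1/2}$. When $r\le p<2$, we only have the upper bound $m^{1-1/p}$. In addition, the weights in Theorem 3 and in the middle case of Theorem 6 come from a minimax theorem, and we do not know how to compute them efficiently. Sampling processes that depend on the data values are a further direction.

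## A ADDITIONAL PROOFS

We use two standard facts.

*Minimax theorem* (Fan, 1953). Suppose $f(a,\mu)$ is convex in $a$ on a convex set, and affine and continuous in $\mu$ on a compact convex set. Then $\inf_a\max_\mu f=\max_\mu\inf_af$. For us, $\mu$ ranges over the probability measures on a compact subset of $\mathbb R^n$, with the weak topology.

*Hermite expansion* (O'Donnell, 2014, Chapter 11). Let $Z,Z'$ be jointly standard normal with correlation $t$. If square-integrable functions $\phi,\psi$ have coefficients $\phi_j,\psi_j$ in the orthonormal Hermite basis, then $\mathbb E[\psi(Z)\phi(Z')]=\sum_{j\ge0}\psi_j\phi_jt^j$.

### A.1 Proof of Lemma 1

Write $V=DV_0D$, where $D={\rm diag}(\sqrt{V_{ii}})$ and $V_0$ is a correlation matrix. For a correlation matrix $W$, let $\Phi(W)$ be the covariance matrix of ${\rm sgn}(g)$ for $g\sim N(0,W)$. Its entries are $\frac2\pi\arcsin W_{ij}$, so $\Phi$ is a continuous map of the compact convex set of correlation matrices into itself. By Brouwer's theorem there is a correlation matrix with
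$$W=\tfrac12V_0+\tfrac12\Phi(W).$$
We take $X=D\,{\rm sgn}(g)$ with $g\sim N(0,W)$.

Fix $A$ and $b$. Let $s=\sigma_\omega(DWD)$ and $a=a_\omega(DWD)$. As $W\succeq V_0/2$, we have $s\ge\sigma_\omega(V)/\sqrt2$, and we may assume $s>0$. Define
$$Z=\langle b-a,Dg\rangle/s,\qquad Y=\langle b-a,X\rangle,\qquad S=T-\langle a,X\rangle ,$$
so that the error of $T$ is $S-Y$.

The variable $Z$ is standard normal. By the normal equations it is uncorrelated with $(Dg)_A$. It is therefore independent of $X_A$ and of $S$. Since $\mathbb E[{\rm sgn}(g_i)Z]=\sqrt{2/\pi}\,\mathbb E[g_iZ]$ and $\Phi(W)\preceq2W$, we have
$$\mathbb E[YZ]=\sqrt{2/\pi}\;s\ge\tfrac34s,\qquad\mathbb EY^2\le2s^2 .$$

Let $H=100s$ and $\alpha=\mathbb P(|S-Y|\ge s/4)$. The inequalities of Hölder and Chebyshev give
$$\mathbb E\big|(Y-[Y]_H)Z\big|\le(\mathbb EY^2)^{1/2}(\mathbb EZ^4)^{1/4}\,\mathbb P(|Y|>H)^{1/4}\le\sqrt2\,(6\cdot10^{-4})^{1/4}s\le s/4.$$
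Clipping is a contraction, so by Cauchy–Schwarz
$$\mathbb E\big|([Y]_H-[S]_H)Z\big|\le s/4+2H\sqrt\alpha .$$
Finally, $\mathbb E[[S]_HZ]=0$ by independence. Adding the three terms gives $\frac34s\le\frac12s+200s\sqrt\alpha$, so $\alpha\ge800^{-2}\ge\kappa$. As $s/4\ge\sigma_\omega(V)/6$, the lemma follows. $\square$

### A.2 Proof of Theorem 3

By choosing $C_0$ large, we may assume that $\delta$ is below any given universal constant. Fix $\varepsilon>Q^*(\delta)$ and an estimator $T$ with $\mathbb P(|T-\langle b,x\rangle|>\varepsilon)\le\delta$ for all $x\in[-1,1]^n$. Put
$$L=\log(1/\delta),\qquad\Lambda=\frac{12\varepsilon}{\sqrt{\delta L}},\qquad\ell(t)=\min\Big\{1,\frac{(|t|-\Lambda)_+^2}{\Lambda^2}\Big\}.$$
We will show that for every prior $\mu$ on $[-1,1]^n$ there are deterministic weights $a=a(\omega)$ with
$$\mathbb E_\omega\mathbb E_{\xi\sim\mu}\,\ell(\langle b-a,\xi\rangle)\le(3/\kappa+2)\delta .\tag{2}$$
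The minimax theorem, applied to finite mixtures of such weights, then gives a semilinear estimator with expected loss at most $(3/\kappa+3)\delta$ on every population. As $\ell(t)=1$ for $|t|\ge2\Lambda$, this gives $Q^{\rm lin}(C_0\delta)\le2\Lambda$. The theorem follows on letting $\varepsilon\downarrow Q^*(\delta)$.

**Step 1: exceptional sets.** In the Hilbert space $L^2(\mu)\oplus\mathbb R^n$, define the unit vectors
$$u_i=\big(\xi_i,\ (1-\mathbb E_\mu\xi_i^2)^{1/2}\,\mathbf e_i\big),$$
and let $V$ be their Gram matrix. Let $G$ be an isonormal Gaussian process on this space, independent of $\omega$. Put $X_i={\rm sgn}\,G(u_i)$ and $\Sigma=\mathbb EXX^\top$.

Let $\phi_j$ be the Hermite coefficients of ${\rm sgn}$, so that $\phi_1=\sqrt{2/\pi}$ and $\sum_j\phi_j^2=1$. Using tensor powers as in Krivine (1979), define
$$U_i=\bigoplus_{j\ge2}\phi_j\,u_i^{\otimes(j-1)}.$$
For $\xi\in[-1,1]^n$, let $V_\xi$ be the Gram matrix of the vectors $\xi_iU_i$. The matrices $V$, $\Sigma$ and $V_\xi$ have diagonal entries at most $1$, and none depends on $\omega$.

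Call $\omega$ *typical* if $\sigma_\omega(V)\le6\varepsilon$ and $\sigma_\omega(\Sigma)\le6\varepsilon$. Let $E_\omega=\{\xi:\sigma_\omega(V_\xi)\le6\varepsilon\}$. By Corollary 2(a) and Fubini's theorem,
$$\mathbb P(\omega\text{ is not typical})\le2\delta/\kappa,\qquad\mathbb E_\omega\,\mu(E_\omega^c)\le\delta/\kappa.\tag{3}$$

**Step 2: the weights.** If $\omega$ is not typical, take $a=0$. Otherwise, choose $a\in\mathbb R^A$ to minimise
$$\mathbb E_\mu\big[\mathbf 1_{E_\omega}(\xi)\,(|\langle b-a,\xi\rangle|-\Lambda)_+^2\big].$$
The minimum is attained, as the objective is a continuous coercive function of $\mathbf 1_{E_\omega}\langle a,\xi\rangle$, which ranges over a finite-dimensional subspace of $L^2(\mu)$. Call the minimum $s_\omega^2$. Comparison with $a_\omega(V)$ gives $s_\omega\le6\varepsilon$.

Write $\rho(\xi)=\langle b-a,\xi\rangle$ and $y=\mathbf 1_{E_\omega}\,{\rm sgn}(\rho)\,(|\rho|-\Lambda)_+$. Then $\mathbb E_\mu y^2=s_\omega^2$, and the first-order conditions give $\mathbb E_\mu[y\xi_i]=0$ for $i\in A$. Moreover,
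$$\mathbb E_\mu\,\ell(\rho)\le\mu(E_\omega^c)+s_\omega^2/\Lambda^2.\tag{4}$$

**Step 3: if $s_\omega$ is large, then $T$ fails often.** Let $\alpha_\omega=\mathbb P(|T-\langle b,X\rangle|>\varepsilon\mid\omega)$, where $T$ is run on the population $X$. We claim that
$$\omega\text{ typical and }s_\omega>\Lambda\sqrt\delta\quad\Longrightarrow\quad\alpha_\omega\ge\sqrt\delta.\tag{5}$$

Fix such an $\omega$. Define the unit vector $z=(y/s_\omega,0)$, and put
$$Z=G(z),\qquad t_i=\langle u_i,z\rangle=\mathbb E_\mu[y\xi_i]/s_\omega,\qquad\beta=\mathbb E_\mu|y|/s_\omega .$$
For $i\in A$ we have $t_i=0$, so $Z$ is independent of $X_A$. Since $y\rho=y^2+\Lambda|y|$,
$$\sum_ib_it_i=\mathbb E_\mu[y\rho]/s_\omega=s_\omega+\Lambda\beta .$$

Let $\eta=\delta^{1/10}$, choose $\tau$ with $\mathbb P(|Z|>\tau)=\eta$, and put $\psi(t)={\rm sgn}(t)\mathbf 1\{|t|>\tau\}$. As $\tau^2\sim L/5$ when $\delta\to0$, we may assume $\tau\ge\sqrt L/3$. The Hermite coefficients of $\psi$ satisfy $\psi_0=0$, $\psi_1\ge\tau\eta$ and $\sum_j\psi_j^2\le1$. In particular, $\phi_1\psi_1\ge\eta\sqrt L/4$.

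Set $\Xi=\bigoplus_{j\ge2}\psi_jz^{\otimes(j-1)}$, so that $\langle U_i,\Xi\rangle=\sum_{j\ge2}\phi_j\psi_jt_i^{j-1}$. The Hermite expansion gives
$$\mathbb E[\psi(Z)\langle b,X\rangle]=\phi_1\psi_1\sum_ib_it_i+\sum_ib_it_i\langle U_i,\Xi\rangle .$$
The last sum equals
$$\mathbb E_\mu\Big[\frac{y(\xi)}{s_\omega}\Big\langle\sum_ib_i\xi_iU_i,\ \Xi\Big\rangle\Big].$$
The vector $\Xi$ has norm at most $1$ and is orthogonal to $U_i$ for $i\in A$. The inner product is therefore at most $\sigma_\omega(V_\xi)$ in absolute value. As $y$ vanishes outside $E_\omega$, the last sum is at most $6\varepsilon\beta$ in absolute value.

For small $\delta$ we have $\phi_1\psi_1\Lambda\ge3\varepsilon\delta^{-2/5}\ge6\varepsilon$. Using also $s_\omega>12\varepsilon/\sqrt L$, we get
$$\mathbb E[\psi(Z)\langle b,X\rangle]\ge\phi_1\psi_1(s_\omega+\Lambda\beta)-6\varepsilon\beta\ge\phi_1\psi_1s_\omega\ge3\varepsilon\eta .\tag{6}$$

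We now bound the same expectation from above. Let $a'=a_\omega(\Sigma)$, $Y=\langle b-a',X\rangle$, $S=T-\langle a',X\rangle$ and $H=36\varepsilon/\eta$. As $\omega$ is typical, $\mathbb EY^2\le36\varepsilon^2$, and so $\mathbb E|Y-[Y]_H|\le\mathbb EY^2/H\le\varepsilon\eta$. Both $\langle a',X\rangle$ and $[S]_H$ are independent of the centred variable $\psi(Z)$. Hence
$$\mathbb E[\psi(Z)\langle b,X\rangle]=\mathbb E\big[\psi(Z)(Y-[Y]_H)\big]+\mathbb E\big[\psi(Z)([Y]_H-[S]_H)\big]\le\varepsilon\eta+\varepsilon\eta+2H\alpha_\omega .$$
Together with (6), this gives $\alpha_\omega\ge\eta^2/72=\delta^{1/5}/72$. This is at least $\sqrt\delta$ for small $\delta$, which proves (5).

**Step 4: averaging over the design.** We have $\mathbb E\alpha_\omega\le\delta$. By (5) and Markov's inequality, the typical $\omega$ with $s_\omega>\Lambda\sqrt\delta$ have total probability at most $\sqrt\delta$. For these we use $s_\omega^2/\Lambda^2\le36\varepsilon^2/\Lambda^2=\delta L/4$. For the other typical $\omega$ we have $s_\omega^2/\Lambda^2\le\delta$. By (3) and (4), the left side of (2) is at most
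$$3\delta/\kappa+\delta+\delta^{3/2}L/4\le(3/\kappa+2)\delta.\qquad\square$$

### A.3 Proof of Lemma 7

Let $\chi_j(u)=u_j$. Given the weights $a$, let $w=a-b$. The errors on the populations $\mathbf 1$ and $\chi_j$ are $e_0=\langle w,\mathbf 1\rangle$ and $e_j=\langle w,\chi_j\rangle$. If $\mathbb P(|e_0|>1/2)\ge1/2$, the population $\mathbf 1$ proves the lemma. We therefore assume that $|e_0|\le1/2$ with probability at least $1/2$, and condition on an outcome of the design and weights for which this holds.

By (1), $\sum_{j\in J}v_je_j=\frac k2(1+e_0)$. It follows that $\sum_{j\in J}\min\{|e_j|,k\}\ge k/4$. For $i\ge0$, let $n_i$ be the number of $j\in J$ with $\min\{|e_j|,k\}\ge2^i/8$. Every $t\ge0$ satisfies
$$t\le\frac18+\sum_{i\ge0}\frac{2^i}8\,\mathbf 1\{t\ge2^i/8\},$$
and so $\sum_i2^in_i\ge k$. Also, $n_i=0$ unless $2^i\le8k$, which gives $4^in_i\le64k^3\le d$ for every $i$.

We now draw a population, independently of the design and the weights, in three stages.

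1. Choose $i\ge0$ with probability $2^{-i-1}$.
2. Choose independent uniform indices $j_1,\dots,j_{4^i}\in[d]$.
3. Draw $X$ from Lemma 1 with $V=4^{-i}\sum_t\chi_{j_t}\chi_{j_t}^\top$.

This matrix has unit diagonal, so $X$ is $\{-1,1\}$-valued. The probability that some chosen index has $|e_{j_t}|\ge2^i/8$ is at least
$$\sum_i2^{-i-1}\big(1-(1-n_i/d)^{4^i}\big)\ge\sum_i2^{-i-1}\,\frac{4^in_i}{2d}\ge\frac k{4d}.$$
On this event, $w^\top Vw\ge1/64$. Applying Lemma 1 with the empty sample, target vector $w$ and the zero estimator gives $|\langle w,X\rangle|\ge1/48$ with probability at least $\kappa$.

Averaged over the population, the error is thus at least $1/48$ with probability at least $\frac12\cdot\frac k{4d}\cdot\kappa$. Some fixed population attains this bound. $\square$

### A.4 Proof of Proposition 8

Write $x(u)=\sum_Sc_Su_S$, where $u_S=\prod_{j\in S}u_j$. Then $c_\emptyset=\bar x$ and $\sum_Sc_S^2\le1$. Given $(J,v)$, the conditional mean of $x(u^t)$ given $s^t=s$ is
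$$F(s)=\sum_{S\subseteq J}c_Sv_Ss_S=\bar x+\sum_{j\in J}\theta_js_j+h(s).\tag{7}$$
Here $\theta_j=c_{\{j\}}v_j$, and $h$ collects the terms of degree at least two. Let $\bar\theta$ be the average of the $\theta_j$. Let $\bar h$ and $\|h\|$ be the mean and root mean square of $h$ on $\mathcal S$.

A uniform $s\in\mathcal S$ has $\mathbb Es_j=1/2$ and covariance matrix $\lambda(I-\mathbf 1\mathbf 1^\top/k)$, with $\lambda\ge3/4$. The conditional means of $\hat M$ and $\hat\gamma_j$ are therefore
$$M=\bar x+\tfrac k2\bar\theta+\bar h,\qquad\gamma_j=\theta_j-\bar\theta+\zeta_j,\qquad\text{where }\zeta_j=\lambda^{-1}{\rm Cov}(h,s_j).$$
The median commutes with translation, so the terms in $\bar\theta$ cancel and
$$T-\bar x=(\hat M-M)+\bar h+\tfrac k2\,{\rm median}_{j\in J}\big(\theta_j+\zeta_j+\hat\gamma_j-\gamma_j\big).\tag{8}$$

Each of the following events fails with probability at most $\delta/3$.

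1. *Fewer than $k/4$ indices have $|\theta_j|>16/\sqrt d$.* At most $d/256$ indices in $[d]$ have $|c_{\{j\}}|>16/\sqrt d$. The set $J$ contains at least $k/4$ of them with probability at most $2^k256^{-k/4}=2^{-k}$.

2. *$\|h\|\le(k/d)\sqrt{3/\delta}$.* Averaging over $v$ removes the cross terms, so $\mathbb E\|h\|^2=\sum_{|S|\ge2}c_S^2\,\mathbb P(S\subseteq J)\le(k/d)^2$. We then apply Markov's inequality.

3. *$|\hat M-M|$ and all $|\hat\gamma_j-\gamma_j|$ are at most $\Delta=\sqrt{8\log(6(k+1)/\delta)/m}$.* All summands lie in $[-2,2]$, so this follows from Hoeffding's inequality and a union bound.

For any unit vector $f\in\mathbb R^J$ we have ${\rm Cov}(h,\langle f,s\rangle)\le\sqrt\lambda\,\|h\|$. Hence $\sum_j\zeta_j^2\le\|h\|^2/\lambda\le4\|h\|^2$, and fewer than $k/4$ indices have $|\zeta_j|>4\|h\|/\sqrt k$.

On the three events, more than half of the terms inside the median in (8) are thus at most $16/\sqrt d+4\|h\|/\sqrt k+\Delta$ in absolute value. The same bound holds for the median, which gives
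$$|T-\bar x|\le8k/\sqrt d+3\sqrt k\,\|h\|+k\Delta .$$
Substituting the bound on $\|h\|$ completes the proof. $\square$

### A.5 Proof of Proposition 9

Let $\|x\|_p\le1$, so that $\|x\|_r\le1$ and $\sum_Sc_S^2\le1$. We regard $F$ in (7) as a function on all of $\{-1,1\}^J$, where its mean is $\bar x$. Constants below depend only on $r$.

**Sampling error.** Let $\Delta=\max_{s\in\mathcal S}|\hat F(s)-F(s)|$. Given $(J,v)$, each $\hat F(s)$ is an average of $m$ i.i.d. terms with mean $F(s)$. The sampling law has density at most $2^k$ with respect to the uniform law, so $\mathbb E|x(u^t)|^r\le2^k$. The Marcinkiewicz–Zygmund inequality and $|\mathcal S|\le2^k$ give $(\mathbb E\Delta^r)^{1/r}\le Cm^{-1/2}$.

**Extrapolation.** Let $\tau$ be the uniform distance on $\{-1,1\}^J$ from $F$ to the functions of at most $q$ coordinates, and let $g$ attain it. By the choice of $\hat g$, we have $|\hat g-g|\le2(\tau+\Delta)$ on $\mathcal S$.

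The function $\hat g-g$ depends on at most $2q$ coordinates. Vectors in $\mathcal S$ have $2q$ negative and $6q$ positive entries, so every sign pattern on those coordinates occurs in $\mathcal S$. The same bound therefore holds on the whole of $\{-1,1\}^J$. Taking means gives
$$|T-\bar x|\le3\tau+2\Delta .$$

**Approximation error.** For $t>0$, the family $\mathcal B=\{S:|c_S|>t\}$ has at most $t^{-2}$ members. Let $I$ be the union of the members contained in $J$. If $|I|<q$, then keeping only the terms $S\subseteq I$ in (7) shows that $\tau\le2^kt$.

If $|I|\ge q$, then some $q$-tuple from $\mathcal B$, with repetition allowed, has a union of size at least $q$ that lies in $J$. A fixed set of at least $q$ indices lies in $J$ with probability at most $(k/d)^q$. A union bound gives
$$\mathbb P(\tau>2^kt)\le\Big(\frac k{dt^2}\Big)^q .$$
Since $2q>r$, integrating this tail gives $(\mathbb E\tau^r)^{1/r}\le Cd^{-1/2}$. $\square$

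### A.6 Proof of Theorem 6

We write $R^*=R^*_{p,r}$, and constants depend only on $p$ and $r$. For the first two upper bounds we use the minimax theorem. It suffices to fix a prior $\mu$ on $\{\|x\|_p\le1\}$ and find weights with small $L_r$ error on $\xi\sim\mu$. These weights may be random and independent of $\xi$, since some realisation does at least as well as the average.

**Upper bound for $r\le2\le p$.** Take $V=\mathbb E_\mu\xi\xi^\top$ and $a=a_\omega(V)$. Jensen's inequality gives both $\|{\rm sd}(V)\|_p\le1$ and $\mathbb E_\mu|\langle b-a,\xi\rangle|^r\le\sigma_\omega(V)^r$. Corollary 2(b) then gives $\Gamma_{p,r}(m)\le6/\kappa$. The matching bound $\Gamma_{p,r}(m)\ge1$ is immediate.

**Upper bound for $2<r<p$.** We use the following observation. If $N$ is Poisson with mean at most $cm$, then $N/m$ is an average of $m$ Poisson variables with mean at most $c$. Its moments are therefore bounded independently of $m$.

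For $p=\infty$, apply Lemma 5 with $D_i=1$ and $\nu=\mu$, taking $\Pi$ independent of $\omega$. Then $V_{ii}\le1+|\Pi|/m$, so $\mathbb E\|{\rm sd}(V)\|_\infty^r\le C$. Applying Corollary 2(b) conditionally on $\Pi$ gives
$$\mathbb E|\langle b-a_\omega(V),\xi\rangle|^r\le Cm^{r/2-1}(R^*)^r,$$
as required.

For $p<\infty$, put $D_i=(1+\mathbb E_\mu|\xi_i|^p)^{1/p}$, so that $\frac1n\sum_iD_i^p\le2$. Write $\xi=\sum_{j\ge0}\xi^{(j)}$, where $\xi^{(0)}$ keeps the coordinates with $|\xi_i|\le D_i$, and $\xi^{(j)}$ for $j\ge1$ keeps those with $2^{j-1}D_i<|\xi_i|\le2^jD_i$. Only finitely many levels are needed, since $|\xi_i|\le n^{1/p}$. Apply Lemma 5 with
$$\nu=\sum_j2^{jp}\,{\rm Law}\big(2^{-j}\xi^{(j)}\big).$$
For each $i$,
$$\nu(z_i\ne0)\le1+2^p\,\mathbb E_\mu|\xi_i|^p/D_i^p\le1+2^p.$$
Hence $V_{ii}\le D_i^2(1+N_i/m)$, where $N_i$ is Poisson with mean at most $(1+2^p)m$. This gives $\mathbb E\|{\rm sd}(V)\|_p^p\le C$, and so $\mathbb E\|{\rm sd}(V)\|_p^r\le C$. With $a=a_\omega(V)$, Lemma 5 and Corollary 2(b) now give
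$$\sum_j2^{j(p-r)}\,\mathbb E|\langle b-a,\xi^{(j)}\rangle|^r\le Cm^{r/2-1}(R^*)^r .$$
By Minkowski's inequality,
$$\big(\mathbb E|\langle b-a,\xi\rangle|^r\big)^{1/r}\le Cm^{1/2-1/r}R^*\sum_{j\ge0}2^{-j(p-r)/r}.$$
The series converges because $p>r$.

**Lower bound for $2<r\le p$.** Use $\mathcal D(d,k,m)$ with $k=8(\lfloor r/2\rfloor+1)$ and $d=\max\{m,64k^3\}$. Lemma 7 gives $R^{\rm lin}_{p,r}\ge cm^{-1/r}$, and Proposition 9 gives $R^*\le Cm^{-1/2}$.

**Upper bound for all $p$ and $r$.** Use the weights $a_i=b_i$ for $i\in A$. For a fixed $x$ with $\|x\|_p\le1$, the error is $\theta_\omega=\sum_{i\notin A}b_ix_i$, up to sign. We bound it in two ways.

First, take $V=xx^\top+{\rm diag}(x_i^2)$. For $a'\in\mathbb R^A$, write $w_i=(b_i-a'_i)x_i$. By Cauchy–Schwarz,
$$(b-a')^\top V(b-a')\ge\Big(\theta_\omega+\sum_{i\in A}w_i\Big)^2+\sum_{i\in A}w_i^2\ge\frac{\theta_\omega^2}{m+1}.$$
Corollary 2(b) then gives $(\mathbb E|\theta_\omega|^r)^{1/r}\le C\sqrt m\,R^*$.

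Second, let $I\subseteq[n]$ contain each index independently with probability $\gamma=1/(2m)$, and let $x^I$ be $x$ with the coordinates outside $I$ set to zero. When $A\cap I=\emptyset$, the populations $\pm x^I/\|x^I\|_p$ produce the same data. Since $|T-t|^r+|T+t|^r\ge2|t|^r$, for every fixed $I$ we have
$$\Big(\mathbb E_\omega\big|\mathbf 1\{A\cap I=\emptyset\}\langle b,x^I\rangle\big|^r\Big)^{1/r}\le R^*\|x^I\|_p .$$
Averaged over $I$, the expression inside the absolute value is $(1-\gamma)^{|A|}\gamma\,\theta_\omega$. We also have $(1-\gamma)^{|A|}\ge1/2$ and $\mathbb E\|x^I\|_p\le\gamma^{1/p}$. Minkowski's inequality gives $(\mathbb E|\theta_\omega|^r)^{1/r}\le2(2m)^{1-1/p}R^*$.

**Lower bound for $p<r$.** Let $B=[n]$, and sample $m$ units independently and uniformly. Suppose a semilinear estimator has risk at most $1/2$. Testing it on the population $n^{1/p}\mathbf e_i$ gives $\mathbb E|a_i|^r\le(3/2)^rn^{-r/p}$. As $a$ has at most $m$ non-zero entries,
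$$\mathbb E\Big|\sum_ia_i\Big|^r\le m^{r-1}(3/2)^r\,n^{1-r/p}.$$
This tends to zero as $n\to\infty$, so the error on the population $\mathbf 1$ tends to $1$. For large $n$ this is a contradiction, and hence $R^{\rm lin}_{p,r}\ge1/2$.

Now let $\bar p=\min\{p,2\}$ and $H=m^{1/\bar p}$, and average the clipped observations $[x_i]_H$. The bias is at most $H^{1-\bar p}=H/m$. Each term is bounded by $H$ and has variance at most $H^{2-\bar p}=H^2/m$. Integrating Bernstein's inequality gives $R^*\le CH/m=Cm^{1/\bar p-1}$, which completes the proof. $\square$
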